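# A Short Proof of Optimality for Robust Portfolio Control with Stochastic Factor Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasserman and Xu (2013) study a portfolio problem with stable linear-Gaussian factors, quadratic transaction costs, and an adversary who distorts the noise at a cost proportional to relative entropy. We give a short, self-contained proof of both of their theorems, under their hypotheses. The first identifies the finite-horizon optimal controls, given definiteness conditions at the terminal date. The second shows that the infinite-horizon controls are optimal among stable responses, given a quadratic solution of the Bellman equation that meets saddlepoint and entropy conditions. Both follow from one completion of squares, with no dynamic programming principle, risk-sensitive reformulation, or explicit Riccati recursion. The same calculation shows that the model always has exactly one quadratic solution meeting these conditions at every initial state, and that value iteration from zero converges to it.

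*Subject classifications:* portfolio optimization; robust control; relative entropy; linear-quadratic games.

## 1. Introduction

An investor who trades on predictive factors relies on two models, one linking returns to the factors and one describing how the factors decay. Either can be wrong. Glasserman and Xu (2013), abbreviated GX below, guard against both errors by adding an entropy-penalized adversary to the trading model of Gârleanu and Pedersen (2013). Their Theorem 1 gives the optimal controls over a finite horizon, and their Theorem 2 verifies optimality over an infinite horizon.

GX reach these theorems in stages. They establish a robust dynamic programming principle, following Iyengar (2005), and pass to a risk-sensitive recursion. They then compute its Riccati map, show that the map preserves certain matrix inequalities, and relate entropy to stability. A separate analysis is needed because the reward is not jointly concave in positions and factors, so the results of Hansen and Sargent (1995) do not apply.

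We replace these stages with three observations.

1. The Gaussian log-density can be treated as one more quadratic term in the reward. Completing squares then gives a pointwise identity that displays both optimal controls and the exact cost of deviating from either.
2. The investor can always liquidate. Evaluating the identity at the zero portfolio gives the convexity in the factors that the induction needs.
3. The worst-case drift of returns is an invertible linear function of the position. A bound on the adversary's entropy is therefore also a bound on the portfolio.

These suffice for both theorems, even against history-dependent policies. The same completion of squares also settles a point left open in §5.4 of GX, where convergence of value iteration is observed numerically but no simple sufficient condition is found. For terminal rewards covered by their Theorem 1, no further condition is needed.

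The general techniques are classical. Completing squares and telescoping is the standard verification method for linear-quadratic games (Başar and Bernhard 1995). The link between Gaussian exponential criteria and quadratic games is due to Jacobson (1973) and Whittle (1981). The entropy remainder in our identity is the one behind the Gibbs variational formula (Dupuis and Ellis 1997). That formula is applied to control by Dai Pra et al. (1996), Petersen et al. (2000), and Hansen and Sargent (2007).

Among recent papers, the closest in method are Lleo and Runggaldier (2025, 2026), which solve related finite-horizon problems through entropy duality and explicit Riccati equations. Zhu et al. (2026) use an entropy remainder in a single-player problem. We know of no earlier proof of the GX theorems other than the original. Our contribution is the short route to them, together with Theorem 3.

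Section 2 sets up the model. Sections 3 and 4 treat the finite and infinite horizons, and §5 compares the argument with the original. The convergence result, on which the two GX theorems do not depend, is proved in the appendix.

## 2. Problem Formulation

### 2.1. Dynamics and Objective

Write $|a|$ for the Euclidean norm, $\|a\|_K^2=a^\top Ka$, and $\sigma(K)$ for the spectral radius. Inequalities between symmetric matrices refer to the semidefinite order. Price changes and factors obey

$$
r_{t+1}=\mu+Bf_t+u_{t+1},\qquad f_{t+1}=Cf_t+v_{t+1}. \tag{1}
$$

In the nominal model, the pairs $(u_t,v_t)$ are independent with the $N(0,\operatorname{diag}(\Sigma_u,\Sigma_v))$ density $g$. The state is $s_t=(x_{t-1},f_t)$, where $x_t$ is the position after trading at date $t$. The initial state $s_0$ is deterministic.

Moving to position $y$ from state $s=(x,f)$ earns $Q(s,y)+y^\top u$, where

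$$
Q(s,y)=y^\top Bf-\tfrac{\gamma}{2}\|y\|^2_{\Sigma_u}-\tfrac12\|y-x\|^2_\Lambda .
$$

The discount factor is $\beta$ and the entropy penalty parameter is $\theta$. Our standing assumptions are

$$
\Sigma_u,\Sigma_v,\Lambda>0,\qquad \sigma(C)<1,\qquad \gamma\ge0,\qquad 0<\beta<1,\qquad 0<\theta<\infty .
$$

### 2.2. Robust Formulation

After seeing $x_t$, the adversary chooses the conditional density $p_t$ of $(u_{t+1},v_{t+1})$, or equivalently the likelihood ratio $m_{t+1}=p_t/g$. Both players may use any measurable function of the history. A policy pair $(\Delta x,m)$ determines an expectation $\tilde E$, and $\tilde E_t$ conditions on the history at date $t$.

Relative entropy $D(p\|q)=\int p\log(p/q)$ is nonnegative and vanishes only if $p=q$ almost everywhere. Put $D_t=D(p_t\|g)$ and $\mathbf R_\alpha=\sum_t\alpha^{t+1}\tilde E D_t$, summing over the trading dates. As in GX, a pair is *admissible* if $\mathbf R_\beta<\infty$.

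The penalized reward is $\pi_t=Q(s_t,x_t)+x_t^\top u_{t+1}+\beta\theta D_t$. The investor maximizes, and the adversary minimizes,

$$
G_N=\tilde E\Big[\sum_{t<N}\beta^t\pi_t+\beta^NV_N(s_N)\Big]
\qquad\text{or}\qquad
G_\infty=\tilde E\sum_{t\ge0}\beta^t\pi_t, \tag{2}
$$

where $V_N$ is a terminal reward.

Finite entropy implies finite second moments. There is a constant $c$ such that every density $p$ satisfies

$$
E_p\big[|u|^2+|v|^2\big]\le c\,\big(1+D(p\|g)\big). \tag{3}
$$

To see this, integrate the elementary inequality $ab\le a\log a+e^b$ against $g$. Take $a=p/g$ and $b=\varepsilon(|u|^2+|v|^2)$, with $\varepsilon>0$ small enough that $E_ge^b<\infty$.

For quadratic $V$ and $p$ of finite entropy, we can therefore define

$$
\begin{aligned}
F(s,y,p)&=Q(s,y)+E_p\big[y^\top u+\beta V(y,Cf+v)\big]+\beta\theta D(p\|g),\\
\mathcal TV(s)&=\sup_y\inf_pF(s,y,p).
\end{aligned} \tag{4}
$$

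This is the operator in GX (14). GX also carry the cumulative likelihood ratio $M$ as a state variable. It multiplies every term, so $MV$ solves their robust Bellman equation exactly when $V=\mathcal TV$. We normalize $M_0=1$.

## 3. Finite-Horizon Robust Problem

### 3.1. Saddlepoint Conditions and the Bellman Equation

As in GX, a *quadratic function* has the form

$$
V(s)=s^\top As+A_0=x^\top A_{xx}x+x^\top A_{xf}f+f^\top A_{ff}f+A_0,
$$

with $A$ symmetric. Set $\gamma_\theta=\gamma+1/(\beta\theta)$ and

$$
H=\Sigma_v^{-1}+\tfrac2\theta A_{ff},\qquad
J=\gamma_\theta\Sigma_u+\Lambda-2\beta A_{xx}+\tfrac\beta\theta A_{xf}H^{-1}A_{xf}^\top . \tag{5}
$$

Call $V$, or $A$, *regular* if $H>0$ and $J>0$. These are Conditions 1 and 2 of GX, who write $J_1$ for $J$. Call it *strongly regular* if $A_{ff}\ge0$ and $J>\Lambda$. This restates the hypothesis of their Theorem 1, implies regularity, and holds for $V=0$.

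For regular $V$, let $p^*_{y,f}$ be the normal density with covariance $\operatorname{diag}(\Sigma_u,H^{-1})$ and mean

$$
z_u=-\frac{\Sigma_uy}{\beta\theta},\qquad
z_v=-\frac1\theta H^{-1}\big(A_{xf}^\top y+2A_{ff}Cf\big). \tag{6}
$$

Also let

$$
y^*(s)=J^{-1}(\Lambda x+J_3f),\qquad
J_3=B+\beta A_{xf}C-\tfrac{2\beta}{\theta}A_{xf}H^{-1}A_{ff}C . \tag{7}
$$

In the notation of GX, $y^*=J_1^{-1}J_2$.

**Lemma 1.** *If $V$ is regular, then $\mathcal TV$ is quadratic and, for all $s,y,u,v$,*

$$
Q(s,y)+y^\top u+\beta V(y,Cf+v)+\beta\theta\log\frac{p^*_{y,f}(u,v)}{g(u,v)}
=\mathcal TV(s)-\tfrac12\|y-y^*(s)\|_J^2 . \tag{8}
$$

*For every $p$ of finite entropy,*

$$
F(s,y,p)=\mathcal TV(s)-\tfrac12\|y-y^*(s)\|_J^2+\beta\theta D(p\|p^*_{y,f}). \tag{9}
$$

**Proof.** Consider the quadratic form in $(s,y,u,v)$ given by

$$
\varphi_A=Q(s,y)+y^\top u+\beta\big(V(y,Cf+v)-A_0\big)
+\tfrac{\beta\theta}2\big(\|u\|^2_{\Sigma_u^{-1}}+\|v\|^2_{\Sigma_v^{-1}}\big). \tag{10}
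$$

Completing the squares in $u$ and $v$ splits off $\tfrac{\beta\theta}2(\|u-z_u\|^2_{\Sigma_u^{-1}}+\|v-z_v\|_H^2)$ and leaves

$$
Q(s,y)+\beta\big(V(y,Cf)-A_0\big)-\tfrac{\beta\theta}2\big(\|z_u\|^2_{\Sigma_u^{-1}}+\|z_v\|^2_H\big).
$$

By (5)–(7), the terms here that involve $y$ are $-\tfrac12\|y\|_J^2+y^\top(\Lambda x+J_3f)$. Completing this square too gives

$$
\varphi_A=s^\top\mathcal S(A)s-\tfrac12\|y-y^*(s)\|_J^2
+\tfrac{\beta\theta}2\big(\|u-z_u\|^2_{\Sigma_u^{-1}}+\|v-z_v\|_H^2\big) \tag{11}
$$

for some symmetric matrix $\mathcal S(A)$.

Up to normalizing constants, the last terms of (10) and (11) are $-\beta\theta\log g$ and $-\beta\theta\log p^*_{y,f}$. Equating the two expressions thus proves (8) with

$$
\hat V(s)=s^\top\mathcal S(A)s+\beta A_0+\tfrac{\beta\theta}{2}\log\det(\Sigma_vH)
$$

in place of $\mathcal TV(s)$. Add $\beta\theta\log(p/p^*_{y,f})$ to both sides and integrate against $p$, as (3) permits. This gives (9) with $\hat V$. Taking the infimum over $p$ and the supremum over $y$ shows that $\hat V=\mathcal TV$. ∎

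By (8), the ratio $p^*_{y,f}/g$ is proportional to $\exp\{-[V(y,Cf+v)+y^\top u/\beta]/\theta\}$. It is therefore the likelihood ratio $m^*$ of GX (15) and (34).

**Lemma 2.** *Let $V$ be regular and $\hat A=\mathcal S(A)$. Then*

$$
\Lambda\big(y^*(s)-x\big)=\nabla_x\mathcal TV(s)=2\hat A_{xx}x+\hat A_{xf}f. \tag{12}
$$

*If $V$ is strongly regular, then so is $\mathcal TV$, and*

$$
\hat A_{xx}<0,\qquad s^\top\hat As\ge-\tfrac12\|x\|_\Lambda^2 . \tag{13}
$$

**Proof.** Differentiate (8) in $x$ and then put $y=y^*(s)$ to get (12). Comparing coefficients of $x$ with (7) gives $2\hat A_{xx}=\Lambda J^{-1}\Lambda-\Lambda$, which is negative definite when $J>\Lambda$.

Next take $y=0$ and $(u,v)=(z_u,z_v)$. Then (11) gives $s^\top\hat As\ge\varphi_A$. Since $A_{ff}\ge0$, (10) gives $\varphi_A\ge-\tfrac12\|x\|^2_\Lambda$. This proves (13), and $x=0$ yields $\hat A_{ff}\ge0$. By (5), any matrix with $\hat A_{xx}\le0$ and $\hat A_{ff}\ge0$ is strongly regular. ∎

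### 3.2. Optimal Controls

Suppose that $V_{t+1}$ is regular and $V_t=\mathcal TV_{t+1}$ for $t<N$. Let $J^{(t)}$, $y_t^*$, and $p_t^*$ be the objects built from $V_{t+1}$, evaluated at $s=s_t$ and $y=x_t$. The policy $\Delta x^*$ chooses $x_t=y_t^*$, and the policy $m^*$ chooses $p_t=p_t^*$.

Along any policy pair, the left side of (9) is $\tilde E_t[\pi_t+\beta V_{t+1}(s_{t+1})]$. Suppose the pair is admissible and each $x_t$ is square integrable. By (3) and (1), so are the noises and factors. We may then multiply (9) by $\beta^t$, take expectations, and telescope:

$$
G_N=V_0(s_0)+\sum_{t<N}\beta^t\,\tilde E\Big[\beta\theta D(p_t\|p_t^*)-\tfrac12\|x_t-y_t^*\|^2_{J^{(t)}}\Big]. \tag{14}
$$

We also note that whenever the adversary plays $m^*$, (6) gives

$$
x_t=-\beta\theta\,\Sigma_u^{-1}\tilde E_t[u_{t+1}], \tag{15}
$$

whatever the investor's policy.

**Theorem 1 (Theorem 1 of GX).** *Let $V_N$ be strongly regular. Then every $V_t=\mathcal TV_{t+1}$, $t<N$, is a strongly regular quadratic function. Denote its matrix by $A^{(t)}$. The optimizers in each Bellman step are unique, and the following hold.*

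*(i) Under the adversary's optimal choice, $(u_{t+1},v_{t+1})$ is conditionally normal with covariance $\operatorname{diag}(\Sigma_u,\tilde\Sigma_{v,t+1})$, where $\tilde\Sigma_{v,t+1}=(\Sigma_v^{-1}+\tfrac2\theta A_{ff}^{(t+1)})^{-1}$. Its conditional mean is*

$$
z_{u,t+1}=-\frac{\Sigma_ux_t}{\beta\theta},\qquad
z_{v,t+1}=-\frac1\theta\tilde\Sigma_{v,t+1}\big((A_{xf}^{(t+1)})^\top x_t+2A_{ff}^{(t+1)}Cf_t\big).
$$

*(ii) The investor's optimal trade is*

$$
\Delta x_t^*=\Lambda^{-1}\nabla_xV_t(s_t)
=2\Lambda^{-1}A^{(t)}_{xx}\big(x_{t-1}+\tfrac12(A^{(t)}_{xx})^{-1}A^{(t)}_{xf}f_t\big),
$$

*so that $x_t=y_t^*=(I+2\Lambda^{-1}A^{(t)}_{xx})x_{t-1}+\Lambda^{-1}A^{(t)}_{xf}f_t$.*

*(iii) The pair $(\Delta x^*,m^*)$ is admissible. Whenever $(\Delta x,m^*)$ and $(\Delta x^*,m)$ are admissible,*

$$
G_N(\Delta x,m^*)\le G_N(\Delta x^*,m^*)=V_0(s_0)\le G_N(\Delta x^*,m).
$$

**Proof.** Lemma 2 carries strong regularity backward and makes $A_{xx}^{(t)}$ invertible for $t<N$. Equation (9) identifies the unique optimizers, and (6) and (12) give the formulas in (i) and (ii).

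Under $(\Delta x^*,m^*)$, the state is Gaussian and $D_t$ is a quadratic polynomial in it, so this pair is admissible. In any admissible pair, the noises and factors are square integrable. The positions are too if the investor uses the linear rule $\Delta x^*$ or, by (15), if the adversary uses $m^*$.

Hence (14) applies to all three pairs in (iii). Playing $m^*$ removes its nonnegative terms, and playing $\Delta x^*$ removes its nonpositive terms. ∎

**Remark 1.** Rearranging (6) gives the gradient form

$$
z_{v,t+1}=-\theta^{-1}\Sigma_v\nabla_fV_{t+1}\big(x_t,\tilde E_tf_{t+1}\big).
$$

The second expression in GX (25) has $\tilde\Sigma_v$ in place of $\Sigma_v$. This is a misprint, since it is inconsistent with their first expression, which is the one in (i).

## 4. Infinite-Horizon Robust Problem

In §§4.1–4.2, $V$ is a regular solution of $V=\mathcal TV$, and $\Delta x^*$ and $m^*$ are the stationary policies built from it. Strong regularity is not assumed.

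### 4.1. Stability

Following GX, call a pair *$\beta$-stable* if it is admissible and, for some $\alpha\in(\beta,1)$, the numbers $\alpha^t\tilde E[|u_t|^2+|s_t|^2]$ are finite and tend to zero. GX impose this at all initial states. Our argument applies to each initial state separately.

Let $L^2_\alpha$ be the space of processes with finite norm $(\sum_t\alpha^t\tilde E|\xi_t|^2)^{1/2}$. For deterministic $\xi_0$,

$$
\xi_{t+1}=K\xi_t+\eta_{t+1},\quad \eta\in L^2_\alpha,\quad \sqrt\alpha\,\sigma(K)<1
\quad\Longrightarrow\quad \xi\in L^2_\alpha . \tag{16}
$$

Indeed, with $\eta_0=\xi_0$ we have $\xi_t=\sum_{k\le t}K^k\eta_{t-k}$. The triangle inequality bounds the norm of $\xi$ by that of $\eta$ times $\sum_k\alpha^{k/2}\|K^k\|<\infty$.

**Lemma 3.** *If a pair has $\mathbf R_\alpha<\infty$ with $0<\alpha<1$, then $u,v,f\in L^2_\alpha$. If the adversary in this pair plays $m^*$, then also $x\in L^2_\alpha$.*

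**Proof.** Apply (3) conditionally for $u$ and $v$, and (16) with $K=C$ for $f$. For $x$, use (15) and Jensen's inequality. ∎

### 4.2. Optimality

**Theorem 2 (Theorem 2 of GX).** *Let $V$ be a regular quadratic solution of $V=\mathcal TV$. Suppose that, from $s_0$, the pair $(\Delta x^*,m^*)$ has $\mathbf R_\alpha<\infty$ for some $\alpha\in(\beta,1)$. Then this pair is $\beta$-stable, and:*

*(i) $G_\infty(\Delta x^*,m^*)=V(s_0)$.*

*(ii) Whenever $(\Delta x,m^*)$ and $(\Delta x^*,m)$ are $\beta$-stable,*

$$
G_\infty(\Delta x,m^*)\le V(s_0)\le G_\infty(\Delta x^*,m).
$$

*A response attains equality only if it agrees with the starred rule almost surely at every date.*

**Proof.** The starred pair is $\beta$-stable by Lemma 3. Every $\beta$-stable pair has $\mathbf R_\beta<\infty$ and $u,s\in L^2_\beta$. Hence $\sum_t\beta^t\tilde E|\pi_t|<\infty$ and $\beta^N\tilde E|V(s_N)|\to0$.

So the left side of (14), with $V_t\equiv V$, tends to $G_\infty$. On the right, every summand is nonpositive against $m^*$ and nonnegative against $\Delta x^*$. It vanishes exactly when the responding player follows the starred rule almost surely at that date. ∎

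This completes the proof of the two theorems of GX.

### 4.3. Convergence of Value Iteration

Theorem 2 presupposes a suitable solution of the Bellman equation. The next result supplies it.

**Theorem 3.** *Under the standing assumptions of §2.1:*

*(i) There is exactly one strongly regular quadratic $V$ with $V=\mathcal TV$. For every strongly regular $\bar V$, the coefficients of $\mathcal T^n\bar V$ converge to those of $V$.*

*(ii) This $V$ satisfies the hypotheses of Theorem 2 at every initial state, and no other quadratic function does.*

*(iii) For this $V$, Theorem 2(ii) holds with "admissible" in place of "$\beta$-stable."*

Regularity alone does not give uniqueness. With one asset and $B=0$, the fixed points with $A_{xf}=0$ and $A_{ff}=0$ correspond to the roots of

$$
J^2-\big(\gamma_\theta\Sigma_u+(1+\beta)\Lambda\big)J+\beta\Lambda^2=0 .
$$

Both roots are positive, but only one exceeds $\Lambda$.

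**Remark 2.** As in GX (34), our $m^*$ reacts to the position actually chosen. One could instead freeze it at $p^\circ=p^*_{y^*(s),f}$, a function of the state alone. For the $V$ of Theorem 3, the best $\beta$-stable response is still $\Delta x^*$. By (9), $F(s,y,p^\circ)-V(s)$ is a quadratic form in $y-y^*(s)$. By (4), its matrix is $-\tfrac12(\gamma\Sigma_u+\Lambda-2\beta A_{xx})$, which is negative definite by (13). The same summation then applies.

## 5. Comparison with the Original Argument

The table lists the intermediate results stated in GX and what takes their place. Most of their proofs are in an electronic companion that we have not seen, so we compare the steps required and not page counts.

| Step in GX | Treatment here |
|---|---|
| Dynamic programming principle (Propositions 1, 6) | Not used, since (14) compares policies directly |
| Risk-sensitive recursion (Propositions 2, 7) | Not used |
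| Explicit Riccati map (Propositions 3, 8) | Only its $xx$ block is computed |
| Preservation of the saddlepoint conditions (Lemma 1, Proposition 4) | One differentiation and one evaluation at $y=0$ |
| Stability from finite entropy (Lemma 4) | The moment bounds (3), (16) and the relation (15), with no closed-loop matrix |

The proofs of Theorems 1 and 2 rely on no result from control theory or from GX.

## 6. Concluding Remarks

Identity (14) accounts for optimality at both horizons. The investor loses a squared distance by deviating, and the adversary loses a relative entropy.

Two features of the model make the rest short. Liquidation is always available, and the worst-case return drift determines the position. The second feature requires that the adversary be able to distort returns, as in both GX theorems. We do not treat the variant used in some of their experiments, in which only the factor noise is distorted.

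## Appendix. Proof of Theorem 3

Steps 2 and 3 adapt two standard devices for Riccati equations, the difference identity and monotone iteration (Lancaster and Rodman 1995). The sign reversal in Step 1 is the one that turns a saddle function into a monotone operator (Rockafellar 1970). See Goebel (1998) for convex-concave structure in differential games.

For regular $A$, let $w_A(s)=(s,y^*,z_u,z_v)$, with (6) evaluated at $y=y^*(s)$. Let $\Psi_As=(y^*,Cf+z_v)$. Both maps are linear.

Write $\varphi_A(\cdot,\cdot)$ for the symmetric bilinear form of (10). The three linear expressions squared in (11) vanish at $w_A(s)$. Hence, for every $\bar w=(\bar s,\bar y,\bar u,\bar v)$,

$$
\varphi_A\big(w_A(s),\bar w\big)=s^\top\mathcal S(A)\bar s. \tag{17}
$$

Let $\mathcal K=\{A:A_{xx}\le0,\ A_{ff}\ge0\}$. This set is closed, and its members are strongly regular. By Lemma 2, $\mathcal S$ maps every strongly regular matrix into $\mathcal K$. Call a regular fixed point of $\mathcal S$ *stabilizing* if $(\sqrt\beta\,\Psi_A)^t\to0$.

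**Step 1: Every fixed point in $\mathcal K$ is stabilizing.** Split $w_A(s)=(x,f,y,u,v)$ into $w_+=(0,f,0,u,v)$ and $w_-=(x,0,y,0,0)$. Apply (17) with $\bar w=w_+-w_-$. The left side is $\varphi_A(w_+)-\varphi_A(w_-)$, and the right side is

$$
L(s)=f^\top A_{ff}f-x^\top A_{xx}x\ge0 .
$$

Substituting (10) gives

$$
L(s)=\beta L(\Psi_As)+\tfrac\gamma2\|y\|^2_{\Sigma_u}+\tfrac12\|y-x\|^2_\Lambda
+\tfrac{\beta\theta}2\big(\|u\|^2_{\Sigma_u^{-1}}+\|v\|^2_{\Sigma_v^{-1}}\big).
$$

Sum this with weights $\beta^t$ along the deterministic orbit $s_t=\Psi_A^ts$. Since $L\ge0$, the associated sequences $u$ and $v$ lie in $L^2_\beta$. So do $x_t=-\beta\theta\Sigma_u^{-1}u_{t+1}$ and, by (16), $f$. Thus $\beta^{t/2}\Psi_A^ts\to0$ for every $s$.

**Step 2: There is at most one stabilizing fixed point.** Let $A$ and $\bar A$ be two. Evaluate $\varphi_A-\varphi_{\bar A}$ at the pair $(w_A(s),w_{\bar A}(\bar s))$, once by (17) and once by (10). This gives

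$$
A-\bar A=\beta\,\Psi_A^\top(A-\bar A)\Psi_{\bar A}.
$$

Iterating yields $A=\bar A$.

**Step 3: Proof of (i).** By (11), $s^\top\mathcal S(A)s=\max_y\min_{u,v}\varphi_A$, so $\mathcal S$ is order preserving on regular matrices. It is continuous there because completing the squares inverts only $H$ and $J$.

Let $A_-=\operatorname{diag}(-\Lambda/2,0)$. By (13), $\mathcal S(A)\ge A_-$ for every strongly regular $A$, including $A_-$.

Let $P=\sum_{k\ge0}(C^k)^\top C^k$, so that $C^\top PC=P-I$. Put $A_+=\operatorname{diag}(0,\kappa P)$ with $\kappa>0$. Choose $(u,v)=(z_u,0)$ in (10), drop the transaction cost, and maximize over $y$. This gives

$$
s^\top\mathcal S(A_+)s\le\frac{\|Bf\|^2_{\Sigma_u^{-1}}}{2\gamma_\theta}+\kappa\big(\|f\|_P^2-|f|^2\big),
$$

so $\mathcal S(A_+)\le A_+$ for all large $\kappa$.

Now let $\bar A$ be strongly regular. Since $\mathcal S(\bar A)_{xx}<0$, the maximum of $s^\top\mathcal S(\bar A)s$ over $x$ is a quadratic form in $f$. Hence $\mathcal S(\bar A)\le A_+$ for large $\kappa$ as well. It follows that

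$$
A_-\le\mathcal S^n(A_-)\le\mathcal S^{n+1}(\bar A)\le\mathcal S^n(A_+)\le A_+ .
$$

The sequence $\mathcal S^n(A_-)$ increases and the sequence $\mathcal S^n(A_+)$ decreases. Both therefore converge to fixed points in $\mathcal K$. By Steps 1 and 2, the limits equal a single matrix $A$ that does not depend on $\bar A$. So $\mathcal S^n(\bar A)\to A$.

The constant terms follow the recursion $A_0\mapsto\beta A_0+\tfrac{\beta\theta}2\log\det(\Sigma_vH)$. Its last term converges and $\beta<1$, so they converge to

$$
A_0=\frac{\beta\theta}{2(1-\beta)}\log\det(\Sigma_vH),
$$

with $H$ built from $A$. The limit $V$ is a fixed point of $\mathcal T$. Starting the iteration from any strongly regular fixed point shows that it is the only one.

**Step 4: Proof of (ii).** By Step 1, we can choose $\alpha\in(\beta,1)$ with $\sqrt\alpha\,\sigma(\Psi_A)<1$. Under the starred pair,

$$
s_{t+1}=\Psi_As_t+(0,\tilde v_{t+1}),\qquad \tilde v_{t+1}\sim N(0,H^{-1}),
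$$

so $s\in L^2_\alpha$ by (16). Because $D_t$ is a fixed quadratic polynomial in $s_t$, we get $\mathbf R_\alpha<\infty$.

Conversely, suppose $\bar V$ satisfies the hypotheses of Theorem 2 at every $s_0$. Its starred pair is then $\beta$-stable, and $\tilde Es_t=\Psi_{\bar A}^ts_0$. By Jensen's inequality, $\bar A$ is stabilizing. Step 2 gives $\bar A=A$, and the Bellman equation then determines the constant term.

**Step 5: Proof of (iii).** The proof of Theorem 2 uses only that a responding pair is admissible and has $u,s\in L_\beta^2$. Lemma 3 provides this for every admissible response to $m^*$.

For an admissible response to $\Delta x^*$, Lemma 3 gives $u,f\in L^2_\beta$. The positions satisfy $x_t=J^{-1}\Lambda x_{t-1}+J^{-1}J_3f_t$, and $J>\Lambda$ implies $\sigma(J^{-1}\Lambda)<1$. So $x\in L^2_\beta$ by (16). ∎
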